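# Factor Structures Identify Triangular Binary Response Models without Exclusion Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a triangular system with a binary outcome and a binary endogenous regressor in which both equations contain the same covariates. The outcome error is a multiple of the selection error plus an independent shock, and both distributions are unknown. Under a tail condition on the selection error, one common regressor with full support point identifies the factor loading and all coefficients, including that of the endogenous regressor. The only exception occurs at a single value of the loading, where we derive the sharp identified set. No instrument, auxiliary measurement or nonlinear first-stage index is needed. We also show that the semiparametric Fisher information is nonsingular on an open set of bivariate Probit designs. Identification of the bivariate Probit model without an instrument therefore does not depend on normality.

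## 1 Introduction

Triangular binary models are a standard tool for evaluating an endogenous treatment, and their identification usually rests on exclusion restrictions. With an unrestricted error distribution, Vytlacil and Yildiz (2007) use two: an instrument that moves only the treatment, and a covariate that moves only the outcome. Khan, Maurel and Zhang (2019, henceforth KMZ) show that the second can be dropped if the outcome error $U$ and the selection error $V$ satisfy

$$U=\gamma_0V+\Pi,\qquad \Pi\text{ independent of }V. \tag{1.1}$$

Their argument differentiates choice probabilities with respect to the instrument, so the first restriction remains essential to it.

The instrument is often the harder variable to find. Under joint normality, which implies (1.1), the model is sometimes estimated without one, following Heckman (1978) and Wilde (2000). Such estimates are commonly viewed as products of the normal functional form. Han and Lee (2019, Section 2.3.1) suggest, from a numerical example, that a copula extension with unknown marginals is not identified without an instrument, even if a common regressor has large support.

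This paper shows that the factor structure can replace both exclusion restrictions. Suppose that there is a single regressor, which has full support and enters both equations. We prove that $\gamma_0$ is always identified. The treatment coefficient $\alpha_0$ is identified unless $\gamma_0=1$ and $\alpha_0>0$, in units where the regressor has coefficient one in each equation. Identification is global, and $\Pi$ may have any continuous, strictly increasing distribution function. The density of $V$, which is itself identified, must satisfy a tail condition that covers the usual first stages.

The familiar arguments do not apply here. The two indices always move together, so neither can be varied while the other is held fixed. Sending the regressor to infinity removes selection, but it also makes the outcome degenerate, and it does so at opposite ends for the treated and the untreated. We instead identify $\gamma_0$ through likelihood ratio inequalities and $\alpha_0$ through a minimum principle.

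Section 2 states the main result and relates it to earlier work. Section 3 examines its limits and the Fisher information. Section 4 concludes. Proofs are in Appendices A–C.

Notation: $\mathbf 1\{\cdot\}$ is the indicator function and $\phi$ is the standard normal density. As in KMZ, $d(\cdot)$ is the length of the support of a random variable, here its supremum minus its infimum.

## 2 Triangular Binary Model without Exclusion Restrictions

### 2.1 Set-up and Main Identification Result

We observe $(Y_1,Y_2,Z)$, where

$$Y_1=\mathbf 1\{Z'\lambda_0+\alpha_0Y_2-U>0\},\qquad Y_2=\mathbf 1\{Z'\delta_0-V>0\}. \tag{2.1}$$

The same vector $Z=(Z_1,Z_{-1})$ appears in both equations. Here $Z_1$ is scalar, and $Z_{-1}$ may be discrete or absent. We make the following assumptions.

**A1** The coefficient of $Z_1$ equals one in both equations. Given $Z_{-1}$, the support of $Z_1$ is $\mathbb R$. If $Z_{-1}$ is present, its support lies in no affine hyperplane.

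**A2** Equation (1.1) holds, and $Z$, $V$ and $\Pi$ are mutually independent. The distribution function $F_\Pi$ is continuous and strictly increasing on $\mathbb R$.

**A3** $V$ has a positive, continuously differentiable density $f$, and $\psi=-f'/f$ satisfies:

- (i) for some $M$, $\psi(v)\le\psi(v')$ whenever $v\le v'$ and $\max(|v|,|v'|)\ge M$;
- (ii) in at least one tail, $\psi(v')/\psi(v)\to1$ as $|v|\to\infty$ and $v'/v\to1$.

**Remark 2.1.** The first sentence of A1 is a normalization once $Z_1$ matters in both equations. If its two effects have opposite signs, replace $Y_2$ by $1-Y_2$. This reverses the signs of $\alpha_0$, $\gamma_0$, $\delta_0$ and $V$.

**Remark 2.2.** A2 places no moment, tail or shape restriction on $\Pi$ beyond continuity and full support. A3(i) is log-concavity away from a bounded region. Normal, logistic and extreme value densities satisfy A3, as do all finite normal mixtures. Because the propensity score reveals $f$, A3 is a condition on the distribution of the observables.

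**Theorem 2.1.** *Suppose that A1–A3 hold, and let $d_0=d(Z'\lambda_0-Z'\delta_0)$.*

*(i) $\delta_0$, $\lambda_0$, $\gamma_0$ and $f$ are point identified.*

*(ii) $\alpha_0$ is point identified unless $\gamma_0=1$ and $\alpha_0>d_0$. In that case its sharp identified set is $(d_0,\infty)$.*

*(iii) Whenever $\alpha_0$ is point identified, so is $F_\Pi$, except possibly when $0<\gamma_0<1$ and $\alpha_0<0$.*

When $F_\Pi$ is identified, so is the average treatment effect $F_U(z'\lambda_0+\alpha_0)-F_U(z'\lambda_0)$. Section 3 shows that the exception in (iii) can occur.

The essential case has one regressor $X$, so that $d_0=0$. Write $P^{ij}(x)=P(Y_1=i,Y_2=j\mid X=x)$. Then

$$P^{00}(x)=P(\min(U,V)>x),\qquad P^{11}(x)=P(\max(U-\alpha_0,V)<x). \tag{2.2}$$

The data thus amount to three univariate distributions: those of $V$, $\min(U,V)$ and $\max(U-\alpha_0,V)$.

The proof has two stages. If two loadings fit the data, one implied tail of $U$ must run ahead of the other by an unbounded distance. This is impossible, because $P(Y_1=0\mid X=x)$ determines that tail up to a bounded shift. Given the loading, we integrate the difference between two candidate distributions against an exponential weight. In the hardest case, $0<\gamma_0<1$, the untreated observations make this integral an average of its earlier values. The treated observations make it an average of its later values. These two properties cannot coexist if the treatment coefficients differ.

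**Remark 2.3.** The scalar result applies separately at each value of $Z_{-1}$. Hence $\alpha_0$, $\gamma_0$, $f$ and $F_\Pi$ may depend arbitrarily on the other covariates, provided that A2 and A3 hold conditionally. Those covariates do not act as implicit instruments. The restriction that does matter is linearity of both indices in $Z_1$.

### 2.2 Connection with Prior Literature

The closest result is Theorem 2.1 of KMZ, from whom we take the model and the idea that (1.1) can substitute for an exclusion restriction. They allow discrete outcome regressors but need an instrument. We need no instrument but require a regressor with full support. Han and Vytlacil (2017) identify a one-parameter copula model with unknown marginals using both a full-support common regressor and an instrument. The special regressor method of Lewbel (2000) also uses instruments for endogenous regressors.

Mourifié and Méango (2014) and Han and Lee (2019) show that, without an instrument, even the bivariate Probit model can be unidentified when the common regressor is binary. The copula model of Han and Lee and the factor model are not nested, so Theorem 2.1 does not contradict their suggestion about large support. It shows that a different semiparametric extension of the same Probit model is identified.

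Other methods that avoid exclusion restrictions use information that is absent here. Escanciano, Jacho-Chávez and Lewbel (2016) and Kim and Lee (2025) exploit nonlinearity of the selection index. Klein and Vella (2010) exploit heteroskedasticity. D'Haultfœuille and Maurel (2013) use the tail of a continuous outcome. Lewbel, Schennach and Zhang (2024) use independent factors in a linear triangular system, where identification requires non-normality. With linear indices and unrestricted dependence, Honoré and Hu (2020) obtain bounds in the sample selection model. To our knowledge, Theorem 2.1 is the first point identification result for (2.1) with one common regressor, endogeneity and unknown error distributions.

## 3 Limits and Strength of Identification

This section considers a single regressor $X$. We first show that neither the factor structure nor the support condition can simply be dropped, and that Theorem 2.1(iii) needs its exception. The first two constructions adapt those that KMZ use to prove non-identification.

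**Theorem 3.1.** *(i) If $\alpha_0>0$ and the joint distribution of $(U,V)$ is unrestricted, every $\alpha>0$ is observationally equivalent to $\alpha_0$, even when $X$ has full support.*

*(ii) Suppose that A2 and A3 hold, $0<\gamma_0<1$, and $X$ is bounded with $(1-\gamma_0)d(X)<\alpha_0$. Then every $\alpha>(1-\gamma_0)d(X)$ is observationally equivalent to $\alpha_0$.*

*(iii) Let $V$ be standard normal and $\Pi$ logistic. For each $\gamma_0\in(0,1)$ there is an $\alpha_0<0$ at which A1–A3 identify neither $F_\Pi$ nor the function $x\mapsto F_U(x+\alpha_0)-F_U(x)$.*

The proof of Theorem 2.1 uses large values of $X$. Parameters identified only at infinity often have zero Fisher information (Chamberlain, 1986; Khan and Tamer, 2010). The factor structure, however, also restricts the data away from the tails.

Let $V$ be standard normal and $\gamma_0<1/2$, and put $k=\gamma_0/(1-\gamma_0)$ and $a=\alpha_0/(1-\gamma_0)$. Then, for every $F_\Pi$ and every $y$,

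$$\int_0^\infty e^{(y-a)s-s^2/2}\,\frac{P^{00}(y+ks)}{\phi(y+ks)}\,ds=\int_0^\infty e^{-yr-r^2/2}\,\frac{P^{01}(y-a-kr)}{\phi(y-a-kr)}\,dr. \tag{3.1}$$

Since $|k|<1$, the weights on the choice probabilities have Gaussian tails. These restrictions lead to the following result.

**Theorem 3.2.** *Let $X$ have a density $f_X(x)\ge ce^{-C|x|}$ for some $c,C>0$. Suppose that the true distribution of $(U,V)$ is nondegenerate bivariate normal, with $\gamma_0<1/2$ and $\operatorname{Cov}(U,V)\ne\operatorname{Var}(U)$. Then the efficient information matrix for $(\alpha_0,\gamma_0)$ is nonsingular in the model where $f$, $F_\Pi$ and $f_X$ are unknown.*

The theorem does not say that the information is large. The numerical evidence of Han and Lee (2019) remains a reason for caution in small samples.

## 4 Conclusion

A linear factor structure and one common regressor with full support identify the coefficients of a triangular binary model, apart from an explicit exceptional case. Neither exclusion restriction is needed. We have not constructed an estimator, although (3.1) suggests one. We also leave open the case of heavy-tailed $V$ and the model of KMZ with two idiosyncratic shocks.

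## A Proof of Theorem 2.1

### A.1 Preliminaries

Sections A.1–A.3 treat a scalar regressor $X$. The propensity score identifies $f$. Let $(\alpha,\gamma,F_\Pi)$ and $(\tilde\alpha,\tilde\gamma,\tilde F_\Pi)$ generate the same choice probabilities. By continuity and full support, these agree at every $x$. Tildes mark objects of the second structure. The positive constants $c,C$ depend only on the two structures and may change between occurrences.

The map $(X,Y_1,Y_2)\mapsto(-X,1-Y_1,1-Y_2)$ preserves $(\alpha,\gamma)$ and replaces $(V,\Pi)$ by $(-V,\alpha-\Pi)$. We may therefore assume that A3(ii) holds at $+\infty$.

Since $f$ is integrable, we can enlarge $M$ so that $\psi\ge c_0>0$ on $[M,\infty)$ and $\psi\le-c_0$ on $(-\infty,-M]$. Thus

$$f(v+r)\le e^{-c_0r}f(v),\qquad f(-v-r)\le e^{-c_0r}f(-v)\qquad(v\ge M,\ r\ge0). \tag{A.1}$$

We also use a version of the likelihood ratio property of log-concave densities (Karlin, 1968):

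$$f(v'+r)f(v)\le Cf(v+r)f(v')\qquad(v\le v',\ r\ge0). \tag{A.2}$$

Indeed, the log ratio of the two products is $\int_0^r[\psi(v+s)-\psi(v'+s)]ds$. The integrand is nonpositive unless both arguments lie in $[-M,M]$, where $\psi$ is bounded.

Let $S=1-F_\Pi$ and $T(u)=P(U>u)$. Both are positive and decrease to zero. Abbreviating $N_0=P^{00}$ and $N_1=P^{01}$, we have

$$\begin{aligned}N_0(x)&=\int_0^\infty S((1-\gamma)x-\gamma r)f(x+r)\,dr,\\ N_1(x)&=\int_0^\infty S((1-\gamma)x+\alpha+\gamma r)f(x-r)\,dr.\end{aligned} \tag{A.3}$$

Their sum, $P(Y_1=0\mid X=x)$, lies between $T(x+|\alpha|)$ and $T(x-|\alpha|)$. The same holds for the second structure. With $b=|\alpha|+|\tilde\alpha|$, this gives

$$T(x+b)\le N_0(x)+N_1(x),\qquad T(x+b)\le\tilde T(x)\le T(x-b). \tag{A.4}$$

**Lemma A.1.** *The inequality $\tilde T(y)\le(1+Ce^{-c\sqrt y})\,T(y+c\sqrt y)$ cannot hold for all large $y$.*

*Proof.* By (A.4), it would imply $T(y+b)\le(1+Ce^{-c\sqrt y})T(y+b+1)$ for large $y$. Iterate over $y,y+1,\dots$. The product of the factors converges and $T$ tends to zero, so $T(y+b)=0$. This is a contradiction. ∎

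When $\gamma<1$, define

$$k=\frac{\gamma}{1-\gamma},\qquad a=\frac{\alpha}{1-\gamma},\qquad G(\xi)=S((1-\gamma)\xi).$$

Then

$$N_0(x)=\int_0^\infty G(x-kr)f(x+r)\,dr,\qquad N_1(x)=\int_0^\infty G(x+a+kr)f(x-r)\,dr, \tag{A.5}$$

$$\int_{\mathbb R}G(\xi-kr)f(v+r)\,dr=T((1-\gamma)\xi+\gamma v). \tag{A.6}$$

By (A.2), $f(x+r)/f(x)\le Cf(v+r)/f(v)$ for $v\le x$, and $f(x-r)/f(x)\le Cf(v-r)/f(v)$ for $v\ge x$. Substituting in (A.5) and using (A.6) yields

$$N_0(x)f(v)\le Cf(x)\,T((1-\gamma)x+\gamma v)\qquad(v\le x), \tag{A.7}$$

$$N_1(x)f(v)\le Cf(x)\,T((1-\gamma)x+\gamma v+\alpha)\qquad(v\ge x). \tag{A.8}$$

### A.2 Identification of the Factor Loading

Let $R_x$ have the law of $V-x$ given $V>x$. By (A.1), $P(R_x>r)\le e^{-c_0r}$ for $x\ge M$. Consider the observed ratio

$$N_0(x)/P(V>x)=E\,S((1-\gamma)x-\gamma R_x).$$

As $x\to\infty$, it tends to zero if $\gamma<1$, tends to one if $\gamma>1$, and stays away from both if $\gamma=1$. So if $\gamma\ne\tilde\gamma$, one of the following two cases applies after relabeling. We show that each contradicts Lemma A.1.

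**Case 1: both loadings are nonpositive, or both exceed one.** Let $p=|\gamma|$ and $q=|1-\gamma|$. Label the structures so that $p>\tilde p\ge0$. Then also $q>\tilde q>0$.

If both loadings are nonpositive, the ratio above equals $E\,S(qx+pR_x)$. If both exceed one, then

$$N_1(-x)/P(V<-x)=E\,S(qx+\alpha+pR'_x),$$

where $R'_x\ge0$ obeys the same tail bound as $R_x$. In either case, for $\epsilon>0$ and $x\ge M$,

$$(1-e^{-c_0\epsilon x})\,\tilde S(\tilde qx+b+\tilde p\epsilon x)\le S(qx-b).$$

Taking $\epsilon$ small, we find $\rho>1$ such that

$$\tilde S(u)\le(1+Ce^{-cu})\,S(\rho u)\quad\text{for large }u. \tag{A.9}$$

In particular, $\tilde S\le CS$ on $\mathbb R$.

Put $W=\operatorname{sign}(\gamma)V$, so that $T(y)=E\,S(y-pW)$ and $\tilde T(y)=E\,\tilde S(y-\tilde pW)$. Choose $\eta>0$ with $\rho(1-\tilde p\eta)-p\eta>1$. For large $y$, split the last expectation into three parts.

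- On $|W|\le\eta y$, we have $\rho(y-\tilde pW)\ge(1+c)y-pW$. By (A.9), this part is at most $(1+Ce^{-cy})T((1+c)y)$.
- On $W<-\eta y$, the part is at most $\tilde S(y)P(W<-\eta y)\le Ce^{-cy}T(\rho y)$. This uses (A.1), (A.9) and $T(u)\ge S(u)P(W\ge0)$.
- On $W>\eta y$, choose $\tau>1$ with $\tau\tilde p<p$. The part is at most $C\int_{\eta y/\tau}^\infty S(y-\tau\tilde pw)f_W(\tau w)\,dw$. On this range, $f_W(\tau w)\le e^{-cy}f_W(w)$ and $y-\tau\tilde pw\ge(1+c)y-pw$. So it is at most $Ce^{-cy}T((1+c)y)$.

Adding the three bounds contradicts Lemma A.1.

**Case 2: $\gamma<\tilde\gamma<1$ and $\tilde\gamma>0$.** We proceed in three steps.

*Step 1. If $\gamma\ge0$, then as $t\to\infty$ and $y\to\infty$ with $t/y\to0$,*

$$T(y+b)\le e^{(1+o(1))\psi(y)t}\,T(y+\tilde\gamma t-C). \tag{A.10}$$

We first prove an inequality that links $G$ to the other structure's loading:

$$G(\xi)f(v)\le C\,T((1-\tilde\gamma)\xi+\tilde\gamma v-C)\qquad(v\ge M+1,\ \xi\le v). \tag{A.11}$$

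Let $b_1=|a|+k$ and $\xi_0=M+1+b_1$. Restricting (A.5) to $r\le1$ gives $N_1(x)\ge G(x+b_1)f(x)$ for $x\ge M+1$. If $\xi\ge\xi_0$, take $x=\xi-b_1$, apply (A.8) to the second structure, and use (A.4). If $\xi<\xi_0$, use (A.4) and

$$\tilde T((1-\tilde\gamma)\xi+\tilde\gamma(v-1))\ge\tilde G(\xi_0)P(V>v-1)\ge\tilde G(\xi_0)f(v).$$

This proves (A.11).

Let $\beta=(\tilde\gamma-\gamma)/(1-\gamma)\in(0,1)$. For $r\ge0$ and $s\ge-r$, apply (A.11) with $\xi=y-kr$ and $v=y+r+s$:

$$G(y-kr)f(y+r)\le C\,\frac{f(y+r)}{f(y+r+s)}\,T(y+\beta r+\tilde\gamma s-C).$$

For $r\le2t/\beta$, take $s=t$. The density ratio is then at most $\exp\{t\psi(y+t+2t/\beta)\}$. For $r>2t/\beta$, take $s=-\beta r/2$. The right side is then at most $Ce^{-c_0\beta r/2}T(y+t-C)$.

Integrate over $r$. By A3(ii) and $\psi(y)\ge c_0$, $N_0(y)$ is bounded by the right side of (A.10). So is $N_1(y)$, by (A.8) for the second structure with $v=y+t$, together with (A.4). The first inequality in (A.4) now gives (A.10).

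*Step 2. For some $c_1>0$ and all large $x$,*

$$N_0(x)\le e^{-c_1\sqrt x}\,T(x+c_1\sqrt x). \tag{A.12}$$

By (A.7) with $v=x-\sqrt x$, and A3(ii),

$$N_0(x)\le e^{-(1-o(1))\psi(x)\sqrt x}\,T(x-\gamma\sqrt x).$$

If $\gamma<0$, this suffices. Otherwise choose $\theta\in(\gamma/\tilde\gamma,1)$, and apply (A.10) with $y=x-\gamma\sqrt x-b$ and $t=\theta\sqrt x$. We obtain

$$N_0(x)\le e^{-(1-\theta-o(1))\psi(x)\sqrt x}\,T\big(x+(\theta\tilde\gamma-\gamma)\sqrt x-C\big),$$

which implies (A.12).

*Step 3. The contradiction.* Let $y$ be large and $L=c_1\sqrt y/3$. By (A.6),

$$\tilde T(y)=\int_{\mathbb R}\tilde G(y+\tilde kr)f(y-r)\,dr.$$

The integral over $r\le L$ equals $P(\tilde U>y,V\ge y-L)$. By (A.12), it is at most $N_0(y-L)\le e^{-L}T(y+L)$.

For $r>L$, put $\xi=y+\tilde kr$. Since $\tilde k>0$,

$$\tilde G(\xi)P(V>\xi)\le N_0(\xi)=\int_0^\infty G(\xi-ks)f(\xi+s)\,ds. \tag{A.13}$$

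Let $\epsilon=(\tilde k-k)/2$, and choose $\eta>0$ with $|k|\eta\le\epsilon$. Set $\xi'=y+kr+\epsilon L$ and $y'=y+(1-\gamma)\epsilon L$, so that $(1-\gamma)\xi'+\gamma(y-r)=y'$.

For $s\le\eta r$, we have $G(\xi-ks)\le G(\xi')$. For $s=\eta r+s'$ with $s'>0$, we have $G(\xi-ks)\le G(\xi'-ks')$, and (A.2) gives

$$f(\xi+s)f(y-r)\le Cf(\xi+\eta r)f(y-r+s').$$

Combining these bounds with (A.13) and (A.6),

$$\tilde G(\xi)f(y-r)\le G(\xi')f(y-r)+C\,\frac{f(\xi+\eta r)}{P(V>\xi)}\,T(y').$$

The first term integrates over $r$ to at most $T(y')$. In the second, $P(V>\xi)\ge f(\xi+1)$, so the fraction is at most $e^{-c_0(\eta r-1)}$. Hence

$$\tilde T(y)\le e^{-L}T(y+L)+(1+Ce^{-c_0\eta L})\,T(y').$$

This contradicts Lemma A.1. We conclude that $\gamma=\tilde\gamma$.

### A.3 Identification of the Treatment Coefficient when $\gamma\ne1$

We begin with a standard uniqueness property of Volterra equations.

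**Lemma A.2.** *Let $H$ be bounded and continuous, let $\kappa>0$, and fix a sign. Suppose that $\int_0^\infty H(x+\kappa r)f(x\pm r)\,dr=0$ for all $x$. If $H=0$ on some $[x_0,\infty)$, then $H\equiv0$.*

*Proof.* Change variables to $\xi=x+\kappa r$ and differentiate in $x$, which is permitted because $f'$ is integrable. This gives

$$H(x)f(x)=(1\mp1/\kappa)\int_x^\infty H(\xi)\,f'\big(x\pm(\xi-x)/\kappa\big)\,d\xi. \tag{A.14}$$

On each compact interval $[x_1,x_0]$, it follows that $|H(x)|$ is at most a constant times $\int_x^{x_0}|H|$. Gronwall's inequality gives $H=0$ there. ∎

**The case $\gamma\le0$ or $\gamma>1$.** If $\gamma=0$, (A.3) gives $S=\tilde S$ directly. Otherwise let $\kappa=\gamma/(\gamma-1)>0$ and $H(\xi)=(S-\tilde S)((1-\gamma)\xi)$. By (A.3), $\int_0^\infty H(x+\kappa r)f(x+r)dr=0$ for all $x$. Combining this equation with its derivative (A.14),

$$H(x)=(1-\kappa)\int_0^\infty H(x+\kappa r)\,[\psi(x+r)-\psi(x)]\,\frac{f(x+r)}{f(x)}\,dr.$$

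For $x\ge M$, the weight multiplying $H$ in the integral is nonnegative, with total mass $1-\psi(x)P(V>x)/f(x)$. This mass tends to zero, by A3(ii) and

$$P(V>x)/f(x)\ge\int_0^{\sqrt x}e^{-r\psi(x+\sqrt x)}dr.$$

Thus $\sup_{[x_0,\infty)}|H|\le\frac12\sup_{[x_0,\infty)}|H|$ for large $x_0$. Lemma A.2 gives $S=\tilde S$. Since $N_1$ is strictly decreasing in $\alpha$ for given $S$, we get $\alpha=\tilde\alpha$.

**The case $0<\gamma<1$.** Now $k>0$, and $N_0$ need not determine $G$. Set $h_0=G-\tilde G$ and $h_1=G(\cdot+a)-\tilde G(\cdot+\tilde a)$. Equations (A.5) become

$$\int_{-\infty}^xh_0(\xi)f\Big(x+\frac{x-\xi}k\Big)d\xi=0=\int_x^\infty h_1(\xi)f\Big(x+\frac{x-\xi}k\Big)d\xi. \tag{A.15}$$

Fix $y\ge M$ and $L\ge0$, and let $\mu=\psi(y)/k$ and $\mu'=\psi(y+L)/k$. Let $\chi$ be the continuous function that is zero to the left of $y$, has slope $\mu'-\mu$ on $[y,y+(1+k)L]$, and is constant afterwards. Define

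$$\Psi_0(x)=\int_{-\infty}^xh_0(\xi)e^{\mu\xi}d\xi,\qquad\Psi_1(x)=\int_{-\infty}^xh_1(\xi)e^{\mu\xi+\chi(\xi)}d\xi.$$

Both are continuous on $[-\infty,\infty)$ and vanish at $-\infty$.

**Lemma A.3.** *(i) For $x\ge y$, $\Psi_0(x)$ is the mean of $\Psi_0$ under a probability measure on $[-\infty,x)$.*

*(ii) For real $x\le y+L$, $\Psi_1(x)$ is the mean of $\Psi_1$ under a probability density on $(x,\infty)$ that is positive on a half-line.*

*Proof.* Write $v=x+(x-\xi)/k$.

(i) Let $\ell(\xi)=f(v)e^{-\mu\xi}$ for $\xi\le x$. Since $v\ge y$, we have $(\log\ell)'=\psi(v)/k-\mu\ge0$. Insert $\ell(\xi)=\ell(-\infty)+\int_{-\infty}^\xi\ell'$ in (A.15). Fubini's theorem gives

$$\ell(-\infty)[\Psi_0(x)-\Psi_0(-\infty)]+\int_{-\infty}^x\ell'(t)[\Psi_0(x)-\Psi_0(t)]\,dt=0.$$

The weights are nonnegative and have total mass $\ell(x)>0$.

(ii) Let $\ell(\xi)=f(v)e^{-\mu\xi-\chi(\xi)}$ for $\xi\ge x$, so that $v\le x\le y+L$. If $v\le y$, then $\psi(v)/k\le\mu$. If $v>y$, then $y<\xi<y+(1+k)L$, and $\psi(v)/k\le\mu'=\mu+\chi'(\xi)$. Hence $\ell$ is nonincreasing. It tends to zero, and $\ell'<0$ for large $\xi$. Inserting $\ell(\xi)=\int_\xi^\infty(-\ell')$ in (A.15) gives

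$$\int_x^\infty(-\ell'(t))[\Psi_1(t)-\Psi_1(x)]\,dt=0.$$

In both parts Fubini's theorem applies because the integrals in (A.15) converge absolutely. ∎

Suppose now that $a<\tilde a$, and take $L=|a|$. By A3(ii), we can choose $y$ so large that

$$\sup\chi=(\mu'-\mu)(1+k)L\le\mu(\tilde a-a).$$

Define an increasing bijection $\sigma$ of $[-\infty,\infty)$ by

$$e^{\mu\sigma(x)}=\mu e^{\mu a}\int_{-\infty}^xe^{\mu\xi+\chi(\xi)}d\xi.$$

Then $x+a\le\sigma(x)\le x+\tilde a$. Let $x^*=y+L$ and $A=\Psi_0\circ\sigma$. Let $B$ equal $e^{\mu a}\Psi_1$ plus the constant that makes $B(x^*)=A(x^*)$. Since $G$ and $\tilde G$ are strictly decreasing,

$$(B-A)'(x)=e^{\mu(a+x)+\chi(x)}\Big\{[G(x+a)-G(\sigma(x))]+[\tilde G(\sigma(x))-\tilde G(x+\tilde a)]\Big\}>0.$$

So $B>A$ on $(x^*,\infty)$ and $A>B$ on $[-\infty,x^*)$. By Lemma A.3, $A(x)$ is a mean of earlier values of $A$ when $x\ge x^*$, because then $\sigma(x)\ge y$. Likewise, $B(x)$ is a mean of later values of $B$ when $x\le x^*$ is real.

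Let $m$ be the minimum of $A$ on $[-\infty,x^*]$. We argue as follows.

1. $A\ge m$ everywhere. Otherwise, take the leftmost point at which $A$ attains some given value below $m$. It lies beyond $x^*$, and all earlier values are larger. This contradicts the mean property.
2. Hence $B\ge m$ on $[x^*,\infty)$, and therefore everywhere. Otherwise, the rightmost point at which $B$ attains some given value below $m$ contradicts its mean property. The bound at $-\infty$ follows by continuity.
3. Hence $A>m$ on $[-\infty,x^*)$, so $A(x^*)=m$. But $A(x^*)$ is a mean of earlier values, all of which exceed $m$.

This contradiction, and its counterpart with the structures interchanged, prove that $\alpha=\tilde\alpha$.

Finally, suppose that $\alpha\ge0$, and take $L=0$. Then $\Psi_1(x)=e^{-\mu a}\Psi_0(x+a)$, so Lemma A.3(ii) applies to $\Psi_0$ at every real $x\le y$. By the argument in item 1, $\Psi_0$ attains its global minimum and maximum on $[-\infty,y]$. If $\Psi_0\not\equiv0$, one of these is nonzero and is attained at a real point. Lemma A.3(ii) then makes $\Psi_0$ constant on a right half-line. So $h_1$ vanishes on a right half-line, and Lemma A.2 gives $h_1\equiv0$, a contradiction. Hence $G=\tilde G$.

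### A.4 Additional Covariates and the Case $\gamma_0=1$

Let $z$ and $\bar z$ denote values of $Z_{-1}$ outside a null set. Since $P(Y_2=1\mid Z_1=t,Z_{-1}=z)=F_V(t+z'\delta_{0,-1})$, the differences $(z-\bar z)'\delta_{0,-1}$ are identified. By A1, so are $\delta_0$ and then $f$.

Put $X=Z'\delta_0$ and $\nu=\lambda_{0,-1}-\delta_{0,-1}$. Given $Z_{-1}=z$, the model is the scalar model with shock $\Pi-z'\nu$. Section A.2 therefore identifies $\gamma_0$.

Suppose that $\gamma_0\ne1$. The function $N_0$ at $z$ and the function $N_1$ at $\bar z$ together satisfy (A.3), with shock $\Pi-z'\nu$ and treatment coefficient $\alpha_0+(\bar z-z)'\nu$. Section A.3 identifies this coefficient for every pair, and hence identifies $\alpha_0$ and $\nu$. It also identifies $F_\Pi$ in the cases claimed.

Suppose that $\gamma_0=1$. In the scalar model, (2.2) gives the laws of $V+\min(\Pi,0)$ and $V+\max(\Pi-\alpha_0,0)$. By (A.1), the characteristic function of $V$ is analytic in a strip, so its zeros are isolated and deconvolution is unique. Given $f$, the data at $z$ are therefore equivalent to the two functions

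$$t\mapsto F_\Pi(t+z'\nu)\quad(t\le0),\qquad t\mapsto F_\Pi(\alpha_0+t+z'\nu)\quad(t\ge0).$$

Comparing a sufficiently low quantile of the first function at $z$ and $\bar z$ identifies $(z-\bar z)'\nu$, and hence $\nu$.

Let $t_-$ and $t_+$ be the endpoints of the support of $Z_{-1}'\nu$, so that $d_0=t_+-t_-$. The remaining information is $F_\Pi(t)$ for $t\le t_+$ and $F_\Pi(\alpha_0+t)$ for $t\ge t_-$. If $\alpha_0\le d_0$, these two pieces of $F_\Pi$ meet or overlap. Strict monotonicity then identifies $\alpha_0$ and all of $F_\Pi$.

If $\alpha_0>d_0$, fix any $\alpha>d_0$. Keep the lower piece, translate the upper piece by $\alpha-\alpha_0$, and join them linearly. The resulting distribution function satisfies A2 and, together with $\alpha$, generates the same data. No $\alpha\le d_0$ can do so, since such a value would be point identified. ∎

## B Proof of Theorem 3.1

(i) Let $\tau(t)=t$ for $t\le0$ and $\tau(t)=t+\alpha-\alpha_0$ for $t\ge\alpha_0$, with linear interpolation in between. Put $\tilde U=V+\tau(U-V)$. Then $\min(\tilde U,V)=\min(U,V)$ and $\max(\tilde U-\alpha,V)=\max(U-\alpha_0,V)$. The claim follows from (2.2).

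(ii) Let $x_-$ and $x_+$ be the endpoints of the support of $X$. By (A.3), the data involve $F_\Pi(t)$ only for $t\le(1-\gamma_0)x_+$, and $F_\Pi(\alpha_0+t)$ only for $t\ge(1-\gamma_0)x_-$. Translate the upper piece and interpolate, as in Section A.4.

(iii) Define

$$J(\zeta)=\int_0^\infty e^{\zeta r-(1+k)r^2/2}dr.$$

This equals $\operatorname{erfc}(-\zeta/\sqrt{2(1+k)})$ times a nonvanishing factor. The function erfc has complex zeros with negative real part, one of them near $-1.35+1.99i$ (NIST Digital Library of Mathematical Functions, §7.13). Choose $\zeta$ with $J(\zeta)=0$ and $\operatorname{Re}\zeta>0$. Set $a=-2\operatorname{Re}\zeta$ and $\alpha_0=(1-\gamma_0)a$.

For $h(\xi)=\exp\{-\zeta\xi/k-\xi^2/(2k)\}$, direct substitution gives

$$\int_0^\infty h(x-kr)\phi(x+r)\,dr=h(x)\phi(x)J(\zeta)=0,$$

$$\int_0^\infty h(x+a+kr)\phi(x-r)\,dr=h(x+a)\phi(x)J(\bar\zeta)=0.$$

Since $G$ is a logistic survival function and $h'$ has Gaussian tails, $\tilde G=G+\epsilon\operatorname{Re}h$ is a strictly decreasing survival function for small $\epsilon>0$. By (A.5), it generates the same data.

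Up to scale, $\tilde T-T$ is a Gaussian convolution of $\operatorname{Re}h$. It is therefore not identically zero and vanishes at infinity, so it cannot have period $\alpha_0$. Hence the two average treatment effect functions differ. ∎

## C Proof of Equation (3.1) and Theorem 3.2

A common affine transformation of $(X,U,V)$ makes $V$ standard normal and preserves the hypotheses. Parametrize the model by $(a,k,G,f,f_X)$. Let $(a,k)$ denote the true values, so that $|k|<1$. For $r,s>0$, put

$$Q_y(r,s)=\exp\{y(s-r)-as-(r^2+s^2)/2-krs\}.$$

Let $\Gamma_y$ be the left side of (3.1) minus the right side. When the choice probabilities are generated by $(a',k',G,\phi)$, (A.5) gives

$$\Gamma_y=\iint Q_y(r,s)\,\big[G(y+ks-k'r)-G(y+a'-a+k's-kr)\big]\,dr\,ds. \tag{C.1}$$

This vanishes at $(a',k')=(a,k)$ for every $G$, which proves (3.1).

Fix $y_0$. For any choice probabilities, a change of variables gives

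$$\int_{y_0}^{y_0+1}\Gamma_y\,dy=\int(w_0N_0-w_1N_1)\,dx,$$

where the weights depend only on $(a,k,y_0)$. Because $|k|<1$, they are bounded by a multiple of $e^{-\epsilon x^2}$ for some $\epsilon>0$.

When only $f$ is varied, this functional equals $\int Kf$, where

$$K(v)=\int_{-\infty}^vw_0(x)S(x-\gamma_0v)\,dx-\int_v^\infty w_1(x)S(x+\alpha_0-\gamma_0v)\,dx.$$

The function $K$ is bounded and Lipschitz. With $I_j=\mathbf 1\{Y_1=0,Y_2=j\}$, define

$$\omega_{y_0}=\frac{w_0(X)[I_0-N_0(X)]-w_1(X)[I_1-N_1(X)]+K'(X)[Y_2-F_V(X)]}{f_X(X)}.$$

It is square integrable, since $w_0$, $w_1$ and $F_V(1-F_V)$ have Gaussian tails while $1/f_X$ grows at most exponentially. It has mean zero given $X$, so it is orthogonal to the scores for $f_X$. Its covariance with the score of any other path is

$$\int\big(w_0\dot N_0-w_1\dot N_1+K'\dot F_V\big)\,dx,$$

where dots denote derivatives along the path.

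Consider paths that multiply the density of $\Pi$ or of $V$ by $1+th$, with $h$ bounded and of mean zero. Their scores span a dense subspace of the remaining nuisance tangent space. For $\Pi$, the covariance is zero by (C.1). For $V$, it equals $\int K\dot f+\int K'\dot F_V$, which is zero by integration by parts. Thus $\omega_{y_0}$ is orthogonal to the nuisance tangent space.

Let $g=-G'$. By (C.1), the covariance of $\omega_{y_0}$ with the scores for $(a,k)$ is

$$\int_{y_0}^{y_0+1}\!\iint(1,\ r+s)\,Q_y(r,s)\,g(y+k(s-r))\,dr\,ds\,dy. \tag{C.2}$$

Its first component is positive. If the efficient information were singular, a nontrivial combination of these two scores would lie in the nuisance tangent space. The ratio of the second component of (C.2) to the first would then be constant in $y_0$.

Here $g$ is a normal density with variance $\varsigma^2=\operatorname{Var}(\Pi)/(1-\gamma_0)^2$. Up to a factor depending only on $y$, the weight $Q_y\,g$ equals

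$$\exp\{y(1-k/\varsigma^2)(s-r)\}$$

times a fixed positive function of $(r,s)$ with Gaussian tails. The condition $\operatorname{Cov}(U,V)\ne\operatorname{Var}(U)$ is equivalent to $k\ne\varsigma^2$.

The weight is therefore an exponential tilt in $s-r$, whose support is unbounded in both directions. As $y\to\infty$, the weighted mean of $s-r$ diverges in absolute value. Since $r+s\ge|s-r|$, the ratio in (C.2) tends to infinity with $y_0$. It is not constant, so the efficient information is nonsingular. ∎

## References

Chamberlain, G. (1986): "Asymptotic Efficiency in Semi-Parametric Models with Censoring," *Journal of Econometrics*, 32.

D'Haultfœuille, X., and A. Maurel (2013): "Another Look at the Identification at Infinity of Sample Selection Models," *Econometric Theory*, 29.

Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel (2016): "Identification and Estimation of Semiparametric Two-Step Models," *Quantitative Economics*, 7.

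Han, S., and S. Lee (2019): "Estimation in a Generalization of Bivariate Probit Models with Dummy Endogenous Regressors," *Journal of Applied Econometrics*, 34; arXiv:1808.05792.

Han, S., and E. Vytlacil (2017): "Identification in a Generalization of Bivariate Probit Models with Dummy Endogenous Regressors," *Journal of Econometrics*, 199.

Heckman, J. (1978): "Dummy Endogenous Variables in a Simultaneous Equation System," *Econometrica*, 46.

Honoré, B., and L. Hu (2020): "Selection without Exclusion," *Econometrica*, 88.

Karlin, S. (1968): *Total Positivity*, Stanford University Press.

Khan, S., A. Maurel, and Y. Zhang (2019): "Informational Content of Factor Structures in Simultaneous Binary Response Models," arXiv:1910.01318.

Khan, S., and E. Tamer (2010): "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78.

Kim, D., and Y. J. Lee (2025): "Point-Identifying Semiparametric Sample Selection Models with No Excluded Variable," arXiv:2502.05353.

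Klein, R., and F. Vella (2010): "Estimating a Class of Triangular Simultaneous Equations Models without Exclusion Restrictions," *Journal of Econometrics*, 154.

Lewbel, A. (2000): "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables," *Journal of Econometrics*, 97.

Lewbel, A., S. Schennach, and L. Zhang (2024): "Identification of a Triangular Two Equation System without Instruments," *Journal of Business & Economic Statistics*, 42.

Mourifié, I., and R. Méango (2014): "A Note on the Identification in Two Equations Probit Model with Dummy Endogenous Regressor," *Economics Letters*, 125.

Vytlacil, E., and N. Yildiz (2007): "Dummy Endogenous Variables in Weakly Separable Models," *Econometrica*, 75.

Wilde, J. (2000): "Identification of Multiple Equation Probit Models with Endogenous Dummy Regressors," *Economics Letters*, 69.
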